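# The relative robust shortest path problem with identical intervals: strong NP-hardness in planar acyclic graphs and lower bounds for approximation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relative robust (minimax regret) shortest path problem in directed graphs in which every arc has the length interval $[0,1]$. We show that the problem is NP-hard even in planar acyclic graphs with all nodes of degree three. For these graphs only weak NP-hardness was known, with large and unequal intervals. We also bound the running time of approximation schemes from below. Under the Exponential Time Hypothesis, a $(1+\varepsilon)$-approximation for small $\varepsilon$ needs time $n^{\Omega(1/\varepsilon)}$ in planar graphs of degree three (cycles allowed), and time $n^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$ in acyclic graphs of degree three (not necessarily planar). Neither class admits an efficient polynomial time approximation scheme unless FPT = W[1].

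*Keywords:* Robust optimization; Minimax regret; Shortest path; Planar graphs; Approximation schemes; Computational complexity

## 1. Introduction

This paper concerns shortest paths in a directed graph whose arc lengths are only known to lie in given intervals. A path must be chosen before the lengths are revealed. Its regret is the largest amount by which it can exceed a shortest path, and a path of least regret is sought. This is the relative robust shortest path problem; see Kouvelis and Yu [13] for background on the criterion.

Zieliński [17] proved the problem NP-hard, even in planar acyclic graphs of degree three. His reduction starts from a partition problem and needs exponentially large numbers, so it does not exclude a pseudopolynomial algorithm. Averbakh and Lebedev [2] proved strong NP-hardness for layered acyclic graphs with interval bounds in $\{0,1\}$, but without planarity. In series-parallel graphs the problem is still NP-hard, yet it has a pseudopolynomial algorithm [10] and a fully polynomial time approximation scheme (FPTAS) [11]. Escoffier et al. [4] gave a pseudopolynomial algorithm for graphs of bounded treewidth and degree, and a polynomial algorithm for integer data and any fixed bound on the regret. To our knowledge, it has remained undecided whether the problem is strongly NP-hard in planar graphs.

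A shortest path for the midpoints of the intervals is a 2-approximation [9]. Kasperski and Zieliński [12] recently obtained inapproximability results for minimax regret spanning tree, assignment and linear programming. For paths, the only lower bound on approximation that we know of is the absence of an FPTAS in general graphs, which follows from [2].

We prove three results. In each of them *all intervals are $[0,1]$*, so the input is just a graph with two marked nodes.

- The problem is NP-hard in planar acyclic graphs of degree three (Theorem 1). This strengthens the theorem of [17] to strong NP-hardness, and it excludes an FPTAS for these graphs unless P = NP.
- In planar graphs of degree three, with cycles allowed, there is no efficient polynomial time approximation scheme (EPTAS) unless FPT = W[1]. Under the Exponential Time Hypothesis (ETH), the exponent of the running time must grow at least linearly in $1/\varepsilon$ (Theorem 2).
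- In acyclic graphs of degree three, not necessarily planar, the same holds with a logarithmic loss in the exponent. In acyclic graphs of unrestricted degree, the problem is W[1]-hard when parameterized by the bound on the regret (Theorem 3).

## 2. Problem definition

Let $G=(V,A)$ be a directed graph with $n$ nodes, $m$ arcs, an origin $o$ and a destination $d$. Arc $a$ has an interval $[l_a,u_a]$ with integer bounds $0\le l_a\le u_a$. A *scenario* $s$ selects a length $l^s_a$ from each interval. We identify paths with their arc sets and write $f(X)=\sum_{a\in X}f_a$. The letters $p$ and $q$ denote simple paths from $o$ to $d$.

**Definition 1.** The regret of $p$ is $R(p)=\max_s\,(l^s(p)-\min_q l^s(q))$. The problem RRSPP asks for a path of minimum regret. This minimum is denoted by OPT.

**Statement 1** (Karaşan et al. [6]). *The maximum in Definition 1 is attained by the scenario $s_p$ that gives length $u_a$ to the arcs of $p$ and length $l_a$ to all other arcs. Hence $R(p)=\max_q\,(u(p\setminus q)-l(q\setminus p))$.*

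In particular, $R(p)$ can be computed in polynomial time. All intervals in our reductions have the form $[0,w_a]$, and we call $w_a$ the *weight* of $a$. Then

$$R(p)=\max_q w(p\setminus q)=w(p)-\tau(p),\qquad \tau(p)=\min_q w(p\cap q).$$

Here $\tau(p)$ is the distance from $o$ to $d$ in $s_p$. Call $\pi:V\to\mathbb Z$ a *potential for $p$* if it increases only along arcs of $p$, and along each of them by at most the weight of that arc. Summing along a shortest path gives the following.

**Statement 2.** *If $\pi$ is a potential for $p$, then $\tau(p)\ge\pi(d)-\pi(o)$.*

**Definition 2.** An instance is a *unit instance* if all its intervals are $[0,1]$. A graph is *cubic* if every node has exactly three incident arcs, entering and leaving arcs counted together.

An EPTAS returns a path of regret at most $(1+\varepsilon)\mathrm{OPT}$ in time $f(\varepsilon)n^{O(1)}$, for a computable $f$. We use two standard facts. CLIQUE is W[1]-hard when parameterized by the size of the clique [3]. Under ETH there is a $\delta>0$ such that 3-SAT with $\mu$ clauses cannot be solved in time $O(2^{\delta\mu})$ [5].

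## 3. The complexity of RRSPP

The decision version, Decision-RRSPP, is the following problem.

INPUT: An instance of RRSPP and a nonnegative integer $D$.

QUESTION: Is $\mathrm{OPT}\le D$?

Our three reductions share an intermediate form. As in [17], it uses heavy arcs, which the chosen path has to avoid but a competing path traverses for free.

**Definition 3.** A *template* is a weighted directed graph with nodes $o\ne d$, whose arcs are divided into *tracks* and *wires* so that:

- the tracks form an acyclic subgraph;
- there is a path from $o$ to $d$ made of tracks, and all such paths, called *routes*, have the same weight $U\ge1$;
- every wire has weight $U$.

The *value* $\tau^*$ of the template is the maximum of $\tau(p)$ over all routes $p$.

A route $p$ has regret $U-\tau(p)\le U$. A path containing a wire has regret at least $U$, as comparison with any route shows. So the template, with intervals $[0,w_a]$, satisfies

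$$\mathrm{OPT}=U-\tau^*. \tag{1}$$

We first show how to remove the weights and make the graph cubic.

**Lemma 1.** *From a template with weights written in unary, one can construct in polynomial time a cubic unit instance $G'$ and a positive even integer $M$ such that*

$$M(3U-\tau^*)\le \mathrm{OPT}(G')\le M\left(3U-\tau^*+\tfrac12\right). \tag{2}$$

*If the template is planar, $G'$ can be made planar. If it is acyclic, $G'$ can be made acyclic. Both can be achieved together if the template is acyclic and is given with a planar drawing in which the arcs entering each node are consecutive.*

**Proof.** A *diamond* has nodes $x,y,y',z$ and arcs $(x,y)$, $(x,y')$, $(y,y')$, $(y,z)$, $(y',z)$. It is entered at $x$ and left at $z$.

*Step 1: degrees.* All arcs added in this step have weight 0. Delete the nodes that lie on no walk from $o$ to $d$. Add a new origin $o'$, nodes $a_1,a_2,a_3,a_4$, and the arcs

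$$(o',a_1),\ (o',a_2),\ (o',a_3),\ (a_2,a_1),\ (a_2,a_3),\ (a_1,a_4),\ (a_3,a_4),\ (a_4,o).$$

Attach a reversed copy of this gadget after $d$ to obtain a new destination. Every old node now has an entering and a leaving arc. Replace each node of degree two by a diamond. Replace each node of degree $r\ge4$ in one of two ways.

- If only planarity is required, use a directed cycle with $r$ nodes. Attach one incident arc to each of them, in the cyclic order of the drawing.
- If acyclicity is required, list the incident arcs with the entering ones first, in cyclic order if the drawing of the last assertion is given. Attach them in this order to a directed path with $r-2$ nodes, two to each end node and one to each inner node.

The resulting graph $G_1$ is cubic and has the required planarity and acyclicity. Inside each replacement, every entering arc can reach every leaving arc. Thus every path of the template lifts to a path of $G_1$ with the same old arcs. Conversely, the old arcs of a path of $G_1$ form a walk from $o$ to $d$ in the template, and this walk contains a path. So for every set $X$ of old arcs, $\min_q w(X\cap q)$ is the same in both graphs.

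The tracks are acyclic, so a path of $G_1$ without wires projects onto a route $p$. For such a path the quantity $2w+R$ equals $3U-\tau(p)$. For a path with a wire it is at least $2U+U$. Therefore, in $G_1$,

$$\min_p\,(2w(p)+R(p))=3U-\tau^*. \tag{3}$$

*Step 2: weights.* Let $M$ be twice the number of arcs of $G_1$. Replace each arc $a$ by a chain in which $Mw_a+1$ single arcs alternate with $Mw_a$ diamonds. Give every arc the interval $[0,1]$. The result $G'$ is cubic, and planarity and acyclicity are preserved.

Let paths $p',q'$ of $G'$ follow paths $p,q$ of $G_1$. An arc $a\in p\setminus q$ contributes at least $3Mw_a+1$ to $|p'\setminus q'|$, with equality if $p'$ uses two arcs in each diamond. In a diamond visited by both paths, the largest contribution that $q'$ can produce is exactly 2, whichever of the three traversals $p'$ uses. Hence the least regret of a path $p'$ following $p$ is

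$$\max_q\,\bigl(3Mw(p\setminus q)+2Mw(p\cap q)+|p\setminus q|\bigr)=2Mw(p)+\max_q\,\bigl(Mw(p\setminus q)+|p\setminus q|\bigr).$$

Since $0\le|p\setminus q|\le M/2$, equation (3) gives (2). □

**Lemma 2.** *Let $1\le T\le U$ and $g\ge1$ be integers, and suppose that either $\tau^*\ge T$ or $\tau^*\le T-g$. The first case holds if and only if $\mathrm{OPT}(G')\le M(3U-T+\frac12)$. Moreover, the case can be determined in polynomial time from any path of $G'$ with regret at most $(1+\frac{g}{6U})\mathrm{OPT}(G')$.*

**Proof.** By (2), in the second case every path has regret at least $M(3U-T+g)$. In the first case $\mathrm{OPT}(G')\le M(3U-T+\frac12)<3MU$. The given path then has regret less than $M(3U-T+\frac12+\frac g2)\le M(3U-T+g)$. □

**Theorem 1.** *Decision-RRSPP is NP-complete, even for unit instances on cubic planar acyclic graphs.*

**Proof.** Membership in NP follows from Statement 1. We reduce from 3-SAT. Take a formula with variables $\xi_1,\dots,\xi_\nu$ and clauses $C_1,\dots,C_\mu$, and build a template from three kinds of paths.

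*Rulers.* For $0\le i\le\nu$, ruler $i$ is a path of tracks $r_{i,0},r_{i,1},\dots,r_{i,\mu+1}$. Its arcs have weight 1 if $i\in\{0,\nu\}$ and weight 2 otherwise. Put $o=r_{0,0}$ and $d=r_{\nu,\mu+1}$.

*Lanes.* For each literal $\lambda\in\{\xi_i,\bar\xi_i\}$, the lane of $\lambda$ is the path of tracks

$$r_{i-1,\mu+1},\ b_{\lambda,\mu},\ t_{\lambda,\mu},\ b_{\lambda,\mu-1},\ t_{\lambda,\mu-1},\ \dots,\ b_{\lambda,1},\ t_{\lambda,1},\ r_{i,0}.$$

The arc $(b_{\lambda,j},t_{\lambda,j})$ is called a *contact*. It has weight 1 if $\lambda$ occurs in $C_j$, and weight 0 otherwise. The first arc of the lane gets the weight that brings the total weight of the lane to $\mu$. The other arcs have weight 0.

*Columns.* For $1\le i\le\nu$ and $1\le j\le\mu$ add the wires

$$(r_{i-1,j},\,b_{\xi_i,j}),\qquad (t_{\xi_i,j},\,b_{\bar\xi_i,j}),\qquad (t_{\bar\xi_i,j},\,r_{i,j}).$$

Together with the contacts of index $j$, they form a path from $r_{0,j}$ to $r_{\nu,j}$, called column $j$.

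The graph is acyclic: order its nodes along ruler 0, the lane of $\xi_1$, the lane of $\bar\xi_1$, ruler 1, and so on. To draw it, put $r_{i,j}$ at the point $(j,5i)$. Put $b_{\xi_i,j},t_{\xi_i,j},b_{\bar\xi_i,j},t_{\bar\xi_i,j}$ at abscissa $j$ and heights $5i-4,\dots,5i-1$, respectively. Straight segments then give a planar drawing. The only nodes of degree greater than three are the crossings of inner rulers with columns. They are entered from the left and from below, so entering arcs are consecutive at every node.

A route consists of all rulers and one lane for each variable. Thus $U=2\nu(\mu+1)+\nu\mu$. Routes correspond to truth assignments, the chosen lanes being those of the true literals. We claim that a route $p$ has $\tau(p)\ge\mu+2$ if and only if its assignment satisfies the formula.

($\Rightarrow$) Suppose that $C_j$ is not satisfied. Then column $j$ has length 0 in $s_p$. The path that follows ruler 0 to $r_{0,j}$, then column $j$, and then ruler $\nu$ has length $\mu+1$.

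($\Leftarrow$) Suppose that all clauses are satisfied. Then each column $j$ contains a contact of weight 1 that belongs to $p$. Fix one. On column $j$, let $\pi=j$ up to the tail of this contact and $\pi=j+1$ from its head onward. For the remaining nodes put

$$\pi(o)=0,\qquad \pi(r_{i,0})=1\ \ (i>0),\qquad \pi(r_{i,\mu+1})=\mu+1\ \ (i<\nu),\qquad \pi(d)=\mu+2.$$

Every node with abscissa $j$ has $\pi\in\{j,j+1\}$. Along a column, $\pi$ increases only at the fixed contact, by 1. It increases by 1 along each arc of rulers 0 and $\nu$, and by at most 2 along each arc of the other rulers. All ruler arcs belong to $p$. Every remaining arc leads from some abscissa $j$ to abscissa $j-1$, so $\pi$ does not increase along it. Hence $\pi$ is a potential for $p$, and $\tau(p)\ge\mu+2$.

The weights are polynomially bounded. Lemmas 1 and 2, with $T=\mu+2$ and $g=1$, complete the reduction. □

In a unit instance all regrets are integers smaller than $n$, so a $(1+1/n)$-approximate path is optimal. This gives the following corollary.

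**Corollary 1.** *RRSPP is strongly NP-hard in cubic planar acyclic graphs. Unless P = NP, it has neither a pseudopolynomial algorithm nor an FPTAS in these graphs.*

## 4. The complexity of approximating RRSPP

By Lemma 2, a template is hard to approximate if its gap $g$ is large compared with $U$. We first achieve this in planar graphs, starting from the following problem, GAP-SUM.

INPUT: Nonempty sets $\Lambda_1,\dots,\Lambda_k\subseteq\mathbb F_2^B$, where $k\ge2$ and $4\mid B$. It is promised that every sum $v_1+\dots+v_k$ with $v_i\in\Lambda_i$ is either zero or has at least $B/4$ nonzero coordinates.

QUESTION: Is one of these sums zero?

The next lemma uses known techniques. Reductions from satisfiability to sums of $k$ terms appear in [16], and codes are used to create gaps for parameterized problems in [7]. The particular code is the concatenation of the Reed–Solomon and Hadamard codes; compare [1].

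**Lemma 3.** *Let $X_1,\dots,X_k$ be sets of Boolean variables, $k\ge 2$, and let $L_i$ be a nonempty list of assignments to $X_i$. One can construct in polynomial time an instance of GAP-SUM with $k$ sets whose answer is yes if and only if one assignment can be chosen from each list so that they agree on all common variables.*

**Proof.** Introduce a coordinate for each triple $(\xi,i,j)$ with $i<j$ and $\xi\in X_i\cap X_j$, and one further coordinate that is always zero. Let $r$ be the number of coordinates. Represent an assignment from $L_i$ by the vector that holds the value of $\xi$ in each coordinate $(\xi,i,j)$ or $(\xi,j,i)$, and zero elsewhere. The chosen assignments agree exactly when their vectors sum to zero.

Choose $t$ with $2r\le2^t<4r$ and identify the field $\mathbb F_{2^t}$ with $\mathbb F_2^t$ as a vector space. Regard $z\in\mathbb F_2^r$ as a polynomial of degree less than $r$. Let $E(z)$ be the vector of the $B=4^t$ inner products $\langle\beta,z(\alpha)\rangle$, where $\alpha\in\mathbb F_{2^t}$ and $\beta\in\mathbb F_2^t$. The map $E$ is linear. If $z\neq0$, then $z(\alpha)\ne0$ for at least half of all $\alpha$, and for each such $\alpha$ half of all $\beta$ give the value 1. So $E(z)$ has at least $B/4$ nonzero coordinates. Let $\Lambda_i$ be the image under $E$ of the vectors representing $L_i$. □

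**Lemma 4.** *From an instance of GAP-SUM one can construct in polynomial time a planar template with $U=8kB$, such that $\tau^*\ge4B$ if the answer is yes and $\tau^*\le4B-B/4$ otherwise.*

**Proof.** A route will select one vector from each set and, for each coordinate, claim the values of the partial sums. Each coordinate with inconsistent claims will open a shortcut.

Draw horizontal lines numbered $0,\dots,4B$ from bottom to top, called *buses*. *Band* $h$ is the region between buses $h-1$ and $h$. Write $h=4(b-1)+2e+c+1$ with $1\le b\le B$ and $e,c\in\{0,1\}$, and call $(b,e,c)$ the *type* of the band. From left to right we place ruler 0, strip 1, ruler 1, ..., strip $k$, ruler $k$. Ruler $i$ is *tested* in a band of type $(b,e,c)$ if $1\le i\le k-1$ and $i\equiv e\pmod2$.

*Rulers.* Each ruler is an upward path of tracks of weight 1. It has a node on every bus, and an additional *midpoint* in every band in which it is tested. The origin is the bottom node of ruler 0. The destination is the top node of ruler $k$.

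*Strips.* Strip $i$ contains, side by side, one *lane* for each $v\in\Lambda_i$. A lane consists of tracks and is directed downward. It has a single node on each of the buses $0,4,\dots,4B$. Between its nodes on buses $4b$ and $4b-4$ it splits into internally disjoint *branches*, one for each pair $(x,y)\in\mathbb F_2^2$ such that

$$x+y=v[b],\qquad x=0\text{ if }i=1,\qquad y=0\text{ if }i=k.$$

There are one or two such pairs. Each branch has its own node on each of the three intermediate buses.

In a band of type $(b,e,c)$, at most one of the rulers $i-1$ and $i$ is tested. If neither is, the branch crosses the band by a single arc. Otherwise it crosses by three arcs. The middle one is a *contact*, drawn horizontally from left to right. The contact has weight 1 if ruler $i$ is tested and $y=c$, or if ruler $i-1$ is tested and $x\ne c$. All other arcs of the lanes have weight 0.

Add tracks of weight 0 from the top of ruler $i-1$ to the top of every lane of strip $i$. Also add tracks of weight 0 from the bottom of every such lane to the bottom of ruler $i$.

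*Wires.* Join consecutive nodes on each bus by wires in both directions. For each band $h$ and each ruler $i$ tested in it, form a *test line* (Fig. 1). The line starts at the node of ruler $i-1$ on bus $h-1$. Going from left to right, it passes through all contacts of strip $i$ in this band, the midpoint of ruler $i$, and all contacts of strip $i+1$ in this band. It ends at the node of ruler $i+1$ on bus $h$. All its arcs other than the contacts are wires.

```
bus h     *-----*------*-------*----*------*--------*
          ^     v      v       ^    v      v       /^
          | ....*=>*...*=>*....*....*=>*...*=>*.... |
          |/       v      v    ^       v      v     |
bus h-1   *--------*------*----*-------*------*-----*
      ruler i-1    strip i  ruler i   strip i+1  ruler i+1
```

*Fig. 1. A test line (dotted) and its contacts (double arrows).*

The test lines of one band lie between rulers $i-1$ and $i+1$ for indices $i$ of equal parity, so they do not meet. A branch meets a test line only in its contact. The tracks joining rulers to lanes can be drawn above the top bus and below the bottom bus. Hence the graph is planar. The tracks are acyclic, as the order ruler 0, strip 1, ruler 1, ... shows.

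A route consists of all rulers, the lane of one vector $v_i$ in each strip $i$, and one branch $(x_{i,b},y_{i,b})$ of this lane for each $b$, together with the joining tracks. The rulers have total weight $4B(k+1)+2B(k-1)$. For each $b$ and each $1\le i\le k-1$, ruler $i$ is tested in two bands of coordinate $b$, with $c=0$ and $c=1$. In these two bands the route collects weight exactly 1 in strip $i$ and exactly 1 in strip $i+1$. So every route has weight $4B(k+1)+4B(k-1)=8kB$, and we have a template.

Say that a route *blocks* a test line if it contains a contact of weight 1 on that line. The line of ruler $i$ in a band of type $(b,e,c)$ is blocked exactly when $y_{i,b}=c$ or $x_{i+1,b}\ne c$. Considering both values of $c$ gives the following.

**Property 1.** *Both test lines of ruler $i$ and coordinate $b$ are blocked if and only if $y_{i,b}=x_{i+1,b}$.*

Suppose that $v_1+\dots+v_k=0$. Let $p$ be the route that uses the lanes of these vectors and the branches

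$$x_{i,b}=\sum_{j<i}v_j[b],\qquad y_{i,b}=\sum_{j\le i}v_j[b].$$

These branches exist, because $x_{1,b}=y_{k,b}=0$. By Property 1, $p$ blocks every test line. Put $\pi=h$ on bus $h$. On each test line of band $h$, fix a blocking contact, and put $\pi=h-1$ up to its tail and $\pi=h$ from its head onward. This defines $\pi$ on all nodes.

The function $\pi$ is constant along buses and joining tracks. Along a test line it increases only at the fixed contact, by 1. It increases by at most 1 along each ruler arc, and these arcs belong to $p$. Every other arc of band $h$ leaves bus $h$ or enters bus $h-1$, so $\pi$ does not increase along it. By Statement 2, $\tau(p)\ge4B$.

Now suppose that the answer is no, and let $p$ be any route. The sum of its vectors is nonzero in at least $B/4$ coordinates. For each such coordinate $b$ there is an $i$ with $y_{i,b}\ne x_{i+1,b}$, since otherwise

$$\sum_i v_i[b]=\sum_i(x_{i,b}+y_{i,b})=x_{1,b}+y_{k,b}=0.$$

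By Property 1, at least $B/4$ bands contain an unblocked test line. In $s_p$ these lines and all buses have length 0. Every other band can be crossed along ruler 0 with length 1. This gives a walk from $o$ to $d$ of length at most $4B-B/4$. □

**Theorem 2.** *Consider RRSPP restricted to unit instances on cubic planar graphs.*

*(a) There is no EPTAS unless FPT = W[1].*

*(b) Under ETH there is a constant $\gamma>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no $(1+\varepsilon)$-approximation algorithm runs in time $O(n^{\gamma/\varepsilon})$.*

**Proof.** Apply Lemmas 3, 4, 1 and 2, with $T=4B$ and $g=B/4$. Then $g/(6U)=1/(192k)$. So whether $k$ lists admit agreeing assignments can be decided in polynomial time, with one call to a $(1+\frac1{192k})$-approximation algorithm. If a list below is empty, we answer no at once.

(a) To test a graph for a clique of size $\kappa\ge3$, take $\kappa$ blocks of Boolean variables, each long enough to encode a vertex. For each of the $k=\binom\kappa2$ pairs of blocks, list the assignments that encode two adjacent vertices. Agreeing assignments exist exactly when the clique does. An EPTAS would therefore place CLIQUE in FPT.

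(b) Let $k=\lfloor1/(192\varepsilon)\rfloor\ge2$, so that $\varepsilon\le1/(192k)$ and $1/\varepsilon\le384k$. Split the $\mu$ clauses of a 3-SAT formula into $k$ groups of at most $\lceil\mu/k\rceil$ clauses. For each group, list the satisfying assignments to its variables; there are at most $8^{\lceil\mu/k\rceil}$. Agreeing assignments exist exactly when the formula is satisfiable.

For fixed $k$, both the size of the resulting graph and the time spent outside the call are at most $2^{C\mu/k}\mu^{O(1)}$, where $C$ is an absolute constant. An algorithm with running time $O(n^{\gamma/\varepsilon})$ would thus solve 3-SAT in time

$$\bigl(2^{C\mu/k}+2^{384\gamma C\mu}\bigr)\mu^{O(1)}.$$

Take $\gamma=\delta/(768C)$, and let $\varepsilon$ be so small that $k\ge2C/\delta$. The bound becomes $2^{\delta\mu/2}\mu^{O(1)}$, which contradicts ETH. □

The graphs of Lemma 4 contain cycles. For acyclic graphs we start from a different problem, BIPARTITE 2-CSP.

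INPUT: Left and right variables ranging over $\{1,\dots,\sigma\}$, and $K$ constraints. Constraint $j$ specifies a left variable, a right variable and a set $C_j\subseteq\{1,\dots,\sigma\}^2$ of allowed pairs.

QUESTION: Is there an assignment that satisfies all constraints?

This problem is W[1]-hard with parameter $K$. Indeed, CLIQUE reduces to it with left variables for the vertices of the clique, right variables for its edges, and incidence constraints. We also use a theorem of Marx [14], in the form given in [8, Theorem 1.5].

**Statement 3.** *Under ETH there is an $\alpha>0$ such that, for every sufficiently large fixed even $k$, BIPARTITE 2-CSP on 3-regular constraint graphs with $k$ variables (so $K=3k/2$) cannot be solved in time $O(\sigma^{\alpha k/\log k})$.*

The reduction below enforces equality by two oppositely ordered paths, in the spirit of the hardness proof for cuts with paired edges in [15].

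**Theorem 3.** *Consider unit instances on acyclic graphs.*

*(a) Decision-RRSPP is W[1]-hard with parameter $D$. Under ETH it cannot be solved in time $f(D)n^{o(D/\log D)}$ for any $f$.*

*(b) Even on cubic graphs, RRSPP has no EPTAS unless FPT = W[1]. Under ETH there is a $\gamma>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no $(1+\varepsilon)$-approximation algorithm for these graphs runs in time $O(n^{\gamma/(\varepsilon\log(1/\varepsilon))})$.*

**Proof.** Take an instance of BIPARTITE 2-CSP; we may assume that all $C_j$ are nonempty. Create two paths $y_0,\dots,y_4$ and $y'_0,\dots,y'_4$ of tracks of weight 1. Put $o=y_0$ and $d=y'_4$.

For each constraint $j$ and each *level* $t\in\{0,1,2,3\}$, create a path $S_{j,t}$ from $y_t$ to $y'_{t+1}$ with new inner nodes. In this path $\sigma+1$ wires alternate with $\sigma$ tracks $e_{j,t,a}$ of weight 1, where $1\le a\le\sigma$. These tracks appear in increasing order of $a$ if $t$ is odd, and in decreasing order if $t$ is even. Levels 3 and 2 belong to the left variable of the constraint. Levels 1 and 0 belong to its right variable.

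Create nodes $z_j$ and $z'_j$ for $1\le j\le K$, identifying $z_1=y_4$ and $z'_K=y'_0$. Add the following tracks of weight 1, called *links*. A link from or to a track $e$ starts at the head of $e$ or ends at its tail, respectively.

- For each $a$, add links from $z_j$ to $e_{j,3,a}$ and from $e_{j,3,a}$ to $e_{j,2,a}$.
- For each $(a,a')\in C_j$, add a link from $e_{j,2,a}$ to $e_{j,1,a'}$.
- For each $a$, add links from $e_{j,1,a}$ to $e_{j,0,a}$ and from $e_{j,0,a}$ to $z'_j$.

For $j<K$, add a track $(z'_j,z_{j+1})$ of weight 4. Finally, whenever constraints $i<j$ share a variable, add *comparison wires*: for both levels $t$ of that variable and every $a$, a wire from the tail of $e_{i,t,a}$ to the tail of $e_{j,t,a}$.

The graph is acyclic. To see this, order the nodes as $y_0,\dots,y_4$, then the inner nodes of $S_{1,3},S_{1,2},S_{1,1},S_{1,0}$, then $z'_1,z_2$, and so on, ending with $y'_0,\dots,y'_4$. A route chooses one pair from each $C_j$ and uses one track of each $S_{j,t}$. Its weight is

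$$U=8+9K+4(K-1)=13K+4.$$

Suppose that the pairs chosen by a route $p$ agree on all shared variables. Put $\pi(y_t)=\pi(y'_t)=t$, $\pi(z_j)=4$ and $\pi(z'_j)=0$. On $S_{j,t}$, put $\pi=t$ up to the tail of the chosen track and $\pi=t+1$ from its head onward. The two ends of each comparison wire get equal values, and $\pi$ does not increase along any link. It increases only along the chosen tracks, the two paths of $y$-nodes and $y'$-nodes, and the arcs $(z'_j,z_{j+1})$. These arcs belong to $p$, and each increase equals the weight of the arc. Hence $\tau(p)\ge4$.

Suppose instead that constraints $i<j$ give a shared variable different values $a_i$ and $a_j$. On one of the two levels $t$ of this variable, $a_j$ comes before $a_i$. Go from $o$ to $y_t$, follow $S_{i,t}$ to the tail of $e_{i,t,a_i}$, and take the comparison wire to $S_{j,t}$. We arrive beyond the chosen track of $S_{j,t}$. Continue to $y'_{t+1}$ and then to $d$. In $s_p$ this path has length $t+(3-t)=3$.

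Thus $\tau^*\ge4$ if the constraints can be satisfied, and $\tau^*\le3$ otherwise.

(a) All weights are positive. Replacing each arc $a$ by a path of $w_a$ arcs gives an acyclic unit instance with the same regrets. By (1), $\mathrm{OPT}\le D=13K$ exactly when the constraints can be satisfied. The reduction is polynomial, so both claims follow, the second by Statement 3.

(b) Apply Lemmas 1 and 2 with $T=4$ and $g=1$. A $(1+\frac1{78K+24})$-approximation on a cubic acyclic unit instance then decides BIPARTITE 2-CSP. This excludes an EPTAS unless FPT = W[1].

Given a small $\varepsilon$, let $k$ be the largest even integer with $117k+24\le1/\varepsilon$, and let $K=3k/2$. Then $k=\Theta(1/\varepsilon)$. For fixed $k$, the size of the instance and the time outside the call are $O(\sigma^C)$, with an absolute constant $C$. The supposed algorithm would give total time $O(\sigma^C+\sigma^{C\gamma/(\varepsilon\log(1/\varepsilon))})$. For a sufficiently small constant $\gamma$ and all sufficiently small $\varepsilon$, this contradicts Statement 3. □

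**Remark 1.** The exponent in Theorem 3(a) is optimal up to the factor $\log D$. Polynomial solvability for fixed $D$ is known [4]; we include a short argument that gives an explicit exponent for arbitrary integer intervals.

Let $p_0$ be a shortest path for the midpoints of the intervals, and let $R(p)\le D$. Then

$$D\ge u(p\setminus p_0)-l(p_0\setminus p)\ge\tfrac12\sum_{a\in p\triangle p_0}(u_a-l_a).$$

So $p$ and $p_0$ differ in at most $2D$ arcs with $l_a<u_a$. This leaves at most $(m+1)^{2D}$ candidates for the set $F$ of such arcs on $p$. For each candidate, compute a 0–1 flow of value one and minimum $u$-cost that uses exactly $F$ among the arcs with $l_a<u_a$, if such a flow exists. Evaluate any path from $o$ to $d$ in its support. For the correct $F$, this path is no longer than $p$ in any scenario, so its regret is at most $D$. The total time is $(m+1)^{2D}$ times a polynomial in the input size.

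## 5. Conclusions

The hardness of RRSPP in cubic planar acyclic graphs does not depend on the numerical data, since it persists when every interval is $[0,1]$. Unless P = NP, the pseudopolynomial algorithm and the FPTAS known for series-parallel graphs therefore do not extend to this class. If either planarity or acyclicity is dropped, an EPTAS is also excluded unless FPT = W[1]. Under ETH, the exponent of the running time must then be at least linear in $1/\varepsilon$ for planar graphs, and nearly linear for acyclic graphs.

These results limit the running time of a polynomial time approximation scheme, but they do not exclude one. We leave open whether graphs that are both planar and acyclic admit an EPTAS, and whether the logarithmic factors in Theorem 3 can be removed.
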